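# Approximation Threshold of the Heterogeneous Minimum Spanning Forest Problem with Bounded Cost Ratio

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the $k$-heterogeneous minimum spanning forest problem when the $k$ costs of each edge differ by a factor of at most $\rho$ and no triangle inequality is assumed. For fixed $k\ge2$ and rational $\rho>1$, we prove that every constant approximation ratio below $\theta=(1+(k-1)\rho)/k$ is NP-hard to achieve. When the roots form a common depot, the ratio $\theta$ is achievable, so the bound is exact. For arbitrary roots we achieve the ratio $\theta+\frac1k\min\{1,\ \rho-1,\ e^{2-(k-1)(\rho-2)}\}$. Thus, unless P = NP, the threshold for two trees is $(1+\rho)/2+O(e^{-\rho})$.

## I. INTRODUCTION

The heterogeneous minimum spanning forest problem (HMSF) was introduced by Yadlapalli et al. [1] for routing vehicles with different travel costs. Zhang and Sun [2] proved it NP-hard for two trees and proposed the study of its approximability. In their reduction, the ratio between the two costs of an edge grows with the input. If this ratio is 1, HMSF is a minimum spanning tree problem. If it is at most $\rho$, a minimum spanning tree gives a $\rho$-approximation. To our knowledge, no better ratio and no matching hardness were known for general costs of bounded ratio.

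The main contribution of this paper is to locate the approximation threshold at

$$\theta=\frac{1+(k-1)\rho}{k}.$$

Theorem 1 shows that $\theta-\varepsilon$ is NP-hard to achieve for every fixed $k\ge2$, $\rho>1$ and $\varepsilon>0$. Theorem 2 shows that this is exact for a common depot, and gives the exact common-depot threshold for every finite set of cost types. Theorem 3 treats arbitrary roots, with a remaining gap that is exponentially small in $(k-1)(\rho-2)$ when $\rho>2$. For example, with two trees and $\rho=10$, every ratio below $5.5$ is NP-hard, while $5.5013$ is achievable.

Earlier algorithms concern other settings. For two vehicles with metric costs, the routing problem has a 3-approximation [3], and a 2-approximation if one vehicle is always cheaper [4]. Cygan et al. [5] let the trees share nodes, and obtained APX-hardness and an $O(k)$-approximation. Our lower bound grows linearly in $\rho$ because the trees must be disjoint and the costs need not be metric.

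The lower bound builds on the NP-hardness of partitioning a graph into connected parts [6]. It starts from rainbow coloring, whose hardness is due to Guruswami and Lee [7], and amplifies the gap by self-composition, as was done for longest paths [8]. The algorithm combines Bird's cost allocation [9], the moats of Goemans and Williamson [10], and the loss contraction of Robins and Zelikovsky [11].

## II. NOTATION

An instance of $k$-HMSF is a connected graph $G=(V,E)$ with distinct roots $r_1,\dots,r_k$ and non-negative rational edge costs $w_1,\dots,w_k$. A *spanning forest* consists of node-disjoint trees $T_1,\dots,T_k$ that cover $V$, with $r_i\in T_i$. Its cost is $\sum_i w_i(T_i)$, and the minimum cost is opt. Let $G_i$ be $G$ with all roots except $r_i$ deleted, and let $[k]=\{1,\dots,k\}$.

The instance has *cost ratio at most $\rho$* if $w_i(e)\le\rho\,w_j(e)$ for all $e,i,j$. It has a *common depot* if all roots have the same non-root neighbors, and for each such neighbor $v$ the edges $r_1v,\dots,r_kv$ have the same cost vector. Throughout, $k\ge2$ and the rational $\rho>1$ are constants.

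For a weighted graph $J$, $\mathrm{mst}(J)$ is the cost of a minimum spanning tree, and a slash denotes contraction. We use Kruskal's formula $\mathrm{mst}(J)=\int_0^\infty(c_\sigma-1)\,d\sigma$, where $c_\sigma$ is the number of components formed by the edges of cost at most $\sigma$.

Two known results will be used in Section III.

*Label Cover* [12], [13], [14]. An instance is a bipartite graph whose right nodes have equal positive degree, with a map $\varphi_{ab}:\Sigma\to\Sigma'$ for each edge from a left node $a$ to a right node $b$. A labeling satisfies $ab$ if $\varphi_{ab}$ maps the label of $a$ to the label of $b$. For every $\eta>0$ there are fixed sets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most an $\eta$ fraction of the edges.

*Restricted Steiner trees* (Borchers and Du [15]). For every $\delta>0$ there is an integer $q$ with the following property. Let $T$ be a tree containing a terminal set $R$ in a graph with non-negative costs. Then there are trees in the graph, each with at most $q$ leaves and with all leaves in $R$, whose terminal sets form a connected hypergraph on $R$. They may overlap, and their costs sum to at most $1+\delta$ times the cost of $T$.

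## III. PROOF

We first prove the lower bound, then match it for a common depot, and finally treat arbitrary roots.

### A. The lower bound

The starting point is a weak form of the theorem of [7], for which we include a short proof. Hyperedges are non-empty and may be repeated.

**Lemma 1**: There is $\gamma=\gamma(k)>0$ such that it is NP-hard to distinguish the following cases for a hypergraph $(X,\mathcal E)$.

- *Yes*: some $k$-coloring puts all $k$ colors in every hyperedge.
- *No*: every $k$-coloring makes at least a $\gamma$ fraction of the hyperedges monochromatic.

**Proof**: Take Label Cover with $\eta=1/(2k^5)$. Let $X$ consist of the pairs $(a,x)$, where $a$ is a left node and $x\in[k]^\Sigma$. A *triple* $(b,a,a')$ consists of a right node and two of its neighbors, possibly equal. A pair $(P,P')$ of non-empty subsets of $[k]^\Sigma$ is *good* for the triple if

$$\{x_l:x\in P\}\cup\{x_{l'}:x\in P'\}=[k]\quad\text{whenever }\varphi_{ab}(l)=\varphi_{a'b}(l').$$

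For each triple and each pair, create the hyperedge $(\{a\}\times P)\cup(\{a'\}\times P')$ if the pair is good, and $\{a\}\times[k]^\Sigma$ otherwise. Every triple creates the same constant number $\mu$ of hyperedges.

(completeness) Given a satisfying labeling $l(\cdot)$, color $(a,x)$ with $x_{l(a)}$. Every hyperedge contains all colors.

(soundness) Fix a coloring. For each $a$, choose a most frequent color on $\{a\}\times[k]^\Sigma$, and let $\{a\}\times P_a$ be its class there. Call $l$ *deficient* for $a$ if $\{x_l:x\in P_a\}\ne[k]$. If there are $z$ deficient labels, then $1/k\le(1-1/k)^z$, so $z\le k^2$. If $(P_a,P_{a'})$ is not good for $(b,a,a')$, then $a$ and $a'$ have deficient labels with the same image.

Give each left node a random deficient label. Let each right node $b$ choose a random neighbor $a'$, independently choose a random deficient label of $a'$, and take its image. Use an arbitrary label wherever no deficient one exists. The expected fraction of satisfied edges is at least $k^{-4}$ times the fraction of triples for which $(P_a,P_{a'})$ is not good. The latter fraction is therefore at most $\eta k^4=1/(2k)$.

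By the Cauchy–Schwarz inequality, $a$ and $a'$ have the same chosen color in at least a $1/k$ fraction of the triples. So at least a $1/(2k)$ fraction of the triples create a monochromatic hyperedge. Take $\gamma=1/(2k\mu)$. □

Let $N=|\mathcal E|$, fix a depth $d\ge1$, and put $\beta=(1-\gamma)^d$. Construct a graph $G^{(d)}$ as follows.

- For each word $s$ over $\mathcal E$ of length at most $d$, create a *port* $P_s=\{p_{s,1},\dots,p_{s,k}\}$. The port of the empty word consists of the roots, with $r_j=p_{\emptyset,j}$.
- For each word $s$ of length less than $d$, create a copy $X_s$ of $X$, and join every node of $X_s$ to every node of $P_s$.
- For each such $s$ and each $h\in\mathcal E$, join every node of the copy $h_s\subseteq X_s$ of $h$ to every node of $P_{sh}$.

For constant $d$ the graph has polynomial size. The $N^d$ ports of words of length $d$ are called *final*.

**Lemma 2**: In the Yes case, $G^{(d)}$ has a spanning forest with $p_{s,j}\in T_j$ for all $s$ and $j$. In the No case, in every spanning forest, all but at most $\beta N^d$ final ports lie entirely within a single tree.

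**Proof**: (completeness) Attach each node of color $j$ in $X_s$ to $p_{s,j}$. Attach $p_{sh,j}$ to a node of color $j$ in $h_s$.

(soundness) Color each node by the index of its tree. Call a word *closed* if it has a prefix $sh$ with $h_s$ monochromatic, and *open* otherwise. The set $h_s$ separates the roots from every port whose word begins with $sh$. So if $h_s$ is monochromatic, all those ports have its color. Hence the port of a closed word is monochromatic.

Apply the No case to the coloring of $X_s$. An open word $s$ of length less than $d$ has at most $(1-\gamma)N$ open extensions $sh$. Thus at most $\beta N^d$ words of length $d$ are open. □

We now assign costs. Write $\rho=g/g'$ with positive integers $g,g'$. Attach a new leaf to each node $p_{s,j}$ of a final port. Let $n$ be the total number of nodes, and let $\Omega=\lceil n/\beta\rceil$.

- Every edge of $G^{(d)}$ has cost 1 under all $k$ functions.
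- The leaf edge at $p_{s,j}$ has cost $g'\Omega$ under $w_j$, and cost $g\Omega$ under the other functions.
- Every remaining pair of nodes becomes an edge of cost $kg\Omega N^d$ under all functions.

The instance is complete, has a common depot, and has cost ratio $\rho$. Put $C=kg'\Omega N^d$. In the Yes case, Lemma 2 gives $\mathrm{opt}\le C+n\le(1+\beta)C$.

In the No case, a forest using an edge of the third kind costs at least $\rho C\ge\theta C$. Any other forest restricts to a spanning forest of $G^{(d)}$. If a final port lies in one tree, its $k$ leaf edges cost $g'\Omega(1+(k-1)\rho)=\theta kg'\Omega$ in total. Hence $\mathrm{opt}\ge(1-\beta)\theta C$. Since $\beta\to0$ as $d$ grows, we obtain the following.

**Theorem 1**: For fixed $k\ge2$, rational $\rho>1$ and $\varepsilon>0$, it is NP-hard to approximate $k$-HMSF with cost ratio at most $\rho$ within $\theta-\varepsilon$. This holds even for complete graphs with positive integer costs and a common depot.

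### B. A common depot

For each $i$, compute a minimum spanning tree of $G_i$ under $w_i$, and leave the other roots isolated. Return the best of these $k$ forests.

Let $F^*$ be an optimal forest. Moving all its root edges to $r_i$ gives a spanning tree of $G_i$ with the same cost vectors. So the algorithm pays at most $\min_i w_i(F^*)$. For every edge $e$ and index $j$, the average of $w_1(e),\dots,w_k(e)$ is at most $\theta w_j(e)$. The algorithm therefore has ratio $\theta$.

The same algorithm is optimal for any prescribed edge types. Let $\mathcal C$ be a fixed non-empty finite set of positive rational vectors of length $k$. An instance has *types $\mathcal C$* if the cost vector of each edge is a non-negative multiple of a member of $\mathcal C$. Here the graph need not be complete. Define

$$\theta(\mathcal C)=\max_{\alpha\ge0,\ \alpha\ne0}\ \frac{\min_i\sum_{c\in\mathcal C}\alpha_c c_i}{\sum_{c\in\mathcal C}\alpha_c\min_j c_j}.$$

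Let $\alpha_c$ be the sum of the multipliers of the edges of type $c$ in $F^*$. The algorithm pays at most the numerator, and opt is at least the denominator. So its ratio is at most $\theta(\mathcal C)$.

Conversely, choose a rational $\alpha$ that nearly attains the maximum, and give the edges of $G^{(d)}$ cost zero. For each final port $P_s$ and each $c\in\mathcal C$, attach a leaf with cost vector $\alpha_c c$ to $p_{s,j}$, where $j$ minimizes $c_j$. By Lemma 2, opt is at most $N^d$ times the denominator in the Yes case. It is at least $(1-\beta)N^d$ times the numerator in the No case.

**Theorem 2**: For $k$-HMSF with a common depot and cost ratio at most $\rho$, the ratio $\theta$ is achievable in polynomial time. With a common depot and types $\mathcal C$, the ratio $\theta(\mathcal C)$ is achievable. In both settings, every smaller constant ratio that is at least 1 is NP-hard to achieve.

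### C. Arbitrary roots

With arbitrary roots, one tree cannot simply take over the others, since it cannot pass through their roots. We construct one candidate forest for each $i$, favoring tree $i$, and bound the average cost of the candidates.

Put $m(e)=\min_j w_j(e)$. Identify the roots, compute a minimum spanning tree under $m$, and separate the roots again. This gives a rooted spanning forest $M$. Let $t(v)$ be the $m$-cost of the edge from $v$ to its parent in $M$, with $t(v)=0$ for roots. Then $t(V)\le\mathrm{opt}$, and $M$ costs at most $\rho\,t(V)$. So $M$ achieves the ratio $\rho=\theta+(\rho-1)/k$.

Now fix $i$, and write $r=r_i$, $w=w_i$ and $W=V(G_i)$. Put $\pi(v)=\rho\,t(v)/2$. Any tree $Q$ in $G_i$ containing $r$ extends to a spanning forest: give each non-root node outside $Q$ its parent edge in $M$. This forest costs at most

$$w(Q)+2\pi(W\setminus V(Q)).\tag{1}$$

**Lemma 3**: Suppose $U\subseteq W$ contains the children in $M$ of all its nodes. Suppose a multiset of oriented edges of $G_i$ makes every node of $Z\subseteq U$ reachable from $r$. Then the edges with head in $U$ have total $w$-cost at least $t(Z)$.

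**Proof**: Fix $\sigma\ge0$. For each $v\in Z$ with $t(v)>\sigma$, take the component of $v$ among the edges of $M$ with $m$-cost at most $\sigma$. Its top node is $v$. These components are therefore disjoint, lie in $U$, and contain no root.

Each component is entered by one of the oriented edges. By the minimality of $M$, that edge has $w\ge m>\sigma$. So at least $|\{v\in Z:t(v)>\sigma\}|$ edges with head in $U$ cost more than $\sigma$. Integrate over $\sigma$. □

*Growing moats.* We run the process of [10] on $G_i$ with penalties $\pi$, keeping the root active. The current *moats* partition $W$. Initially they are singletons, and all are active. Each moat $S$ has a value $y_S$, initially zero, which grows at unit rate while $S$ is current and active.

The *load* of an edge is the sum of $y_S$ over all moats, past or current, containing exactly one of its ends. For $Z\subseteq W$, write $y[Z]=\sum_{S\subseteq Z}y_S$. There are two events, and the first has priority.

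1. If an edge between two current moats has load equal to its cost, add it to a forest $\Phi$. Replace the two moats by their union, which is active.
2. If an active moat $S$ with $r\notin S$ has $y[S]=\pi(S)$, make it inactive and call it *spent*.

Stop when only the moat containing $r$ is active. There are $O(|W|)$ events. Loads never exceed costs, and they equal the costs on $\Phi$. The moats form a laminar family, so

$$y[Z]\le\pi(Z)\ \text{ if } r\notin Z,\quad\text{with equality if $Z$ is a union of spent moats.}\tag{2}$$

Let $Y$ be the union of all spent moats, and let $U=W\setminus Y$. A current moat meeting $U$ is always active, and $U$ ends up inside the moat of $r$.

Let $\Gamma$ be the complete graph on $U$ in which the cost of $ab$ is twice the time at which $a$ and $b$ first share a moat. For a partition $\mathcal Q$ of $U$, let $N_{\mathcal Q}(\tau)$ be the number of classes obtained by merging the classes of $\mathcal Q$ that meet a common moat at time $\tau$. Kruskal's formula gives

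$$\mathrm{mst}(\Gamma/\mathcal Q)=2\int(N_{\mathcal Q}(\tau)-1)\,d\tau.\tag{3}$$

From now on, $T$ denotes any tree in $G_i$ containing $r$. Put

$$A=V(T),\qquad\lambda=w(T)-t(A\cap U).$$

**Lemma 4**: The set $U$ contains the children in $M$ of all its nodes. Moreover:

- (a) $\pi(A\cap Y)\le\lambda$;
- (b) $\mathrm{mst}(\Gamma/(A\cap U))\le2\pi(U\setminus A)$;
- (c) $\mathrm{mst}(\Gamma)\le\mathrm{mst}(\Gamma/(A\cap U))+2w(T)$;
- (d) $\mathrm{mst}(\Gamma)+2\pi(Y)\le2w(T)+2\pi(W\setminus A)$.

**Proof**: Suppose $v\in Y$ has parent $v'\in U$. Let $S$ be the first spent moat containing $v$, spent at time $\tau$. Then $v'\notin S$, and both nodes have been in active moats throughout. By (2),

$$\tau=y[S]-y[S\setminus\{v\}]\ge\pi(v).$$

The edge $vv'$ thus has load $2\tau\ge\rho\,t(v)\ge w(vv')$. This contradicts the priority of the first event.

Orient $T$ away from $r$. Every moat that meets $A$ and avoids $r$ is entered by an edge of $T$. By (2),

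$$\pi(A\cap Y)\le y[Y]-y[Y\setminus A].$$

The right side counts moats inside $Y$ that meet $A$. It is at most the cost of the edges of $T$ with head in $Y$, which is at most $\lambda$ by Lemma 3. This proves (a).

Formula (3) gives

$$\mathrm{mst}(\Gamma/(A\cap U))=2y[W\setminus(A\cap U)]-2y[Y],\qquad\mathrm{mst}(\Gamma)=2y[W\setminus\{r\}]-2y[Y].$$

The first identity and (2) give (b). The moats that meet $A$ and avoid $r$ have total value at most $w(T)$. This gives (c) and, together with (2), also (d). □

The edges of $\Gamma$ are not edges of $G$. The next lemma shows that they can still be used at their stated costs, after any further edges have been bought. For a subgraph $H$ of $G_i$, let $\Gamma/H$ identify the nodes of $U$ that are connected in $H$. Define

$$\mathrm{val}(H)=w(H)+\mathrm{mst}(\Gamma/H).$$

**Lemma 5**: Given $H$, one can compute in polynomial time a spanning forest of $G$ of cost at most $\mathrm{val}(H)+2\pi(Y)$.

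**Proof**: Let $\mathcal Q$ be the partition of $U$ defined by $H$, and identify each class to one node. Scan $\Phi$ in order of insertion, keeping each edge that does not close a cycle. Call the resulting forest $\Phi_1$.

The components of the edges kept up to time $\tau$ are the *groups* at time $\tau$. Each current moat inside $Y$ is a group by itself. The moats meeting $U$ form $N_{\mathcal Q}(\tau)$ groups. Call a group active if its moats are active.

Let $\Phi'$ be the component of $r$ in $\Phi_1$. While exactly one edge of $\Phi'$ leaves some spent moat, delete the nodes of that moat from $\Phi'$. The result is a tree containing all classes of $\mathcal Q$. The set $Z$ of nodes of $W$ outside it is a union of spent moats.

All edges of $\Phi'$ have load equal to their cost. Hence $w(\Phi')$ is the integral over $\tau$ of the sum of the $\Phi'$-degrees of the active moats.

Fix a time $\tau$ between events. An edge of $\Phi'$ leaving a current moat was inserted later and was kept, so it joins two different groups. Each group is a subtree of $\Phi_1$, so contracting the groups in $\Phi'$ gives a tree. By the deletion rule, the inactive groups in this tree have degree at least 2. If the tree contains $z$ active groups, their degrees therefore sum to at most $2(z-1)$.

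Here $z$ equals $N_{\mathcal Q}(\tau)$ plus the number of active moats that lie inside $Y$ but not inside $Z$. Integrating, and using (2) and (3), we get

$$w(\Phi')\le\mathrm{mst}(\Gamma/H)+2\pi(Y)-2\pi(Z).$$

The component of $r$ in $H\cup\Phi'$ contains $W\setminus Z$. Apply (1) to a spanning tree of this component. □

Taking $H$ empty and using Lemma 4(d) gives a candidate of cost at most

$$2w(T)+\rho\,t(W\setminus A).\tag{4}$$

For a better candidate we choose $H$ by loss contraction [11]. The point is that the relevant loss is controlled by $\lambda$.

**Lemma 6**: For fixed $0<\delta\le1$, one can compute in polynomial time a subgraph $H$ such that, for every $T$ and every $\kappa\ge0$,

$$\mathrm{val}(H)\le(1+\delta)w(T)+2\pi(U\setminus A)+\kappa\big(\lambda+\delta w(T)\big)+2e^{-\kappa-1}w(T).$$

**Proof**: Take $q$ from the theorem of Borchers and Du. A *piece* $K$ consists of a node $a\in U$, at most $q$ edges $x_jb_j$ of $G_i$ with $b_j\in U$, and a cheapest tree in $G_i$ containing $a$ and all the $x_j$. Its *loss* $\ell(K)$ is the cost of that tree. Its *cost* is $c(K)=\ell(K)+\sum_jw(x_jb_j)$, and its *ends* are $a$ and the $b_j$. Fixing one cheapest tree for each choice, we can list all pieces in polynomial time [16].

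(algorithm) Maintain a multigraph $J$ on $U$, initially $\Gamma$. Let $J/K$ identify the ends of $K$, and put

$$\mathrm{gain}(K)=\mathrm{mst}(J)-\mathrm{mst}(J/K)-c(K).$$

While some piece has positive gain, select such a piece maximizing $\mathrm{gain}(K)/\ell(K)$, where zero loss gives ratio $\infty$. Buy its tree, and add to $J$ the edges $ab_j$ with costs $w(x_jb_j)$.

This lowers $\mathrm{mst}(J)$ by at least $\mathrm{gain}(K)+\ell(K)$. Afterwards $K$ never has positive gain, so there are polynomially many steps.

At the end, take a minimum spanning tree of $J$. Let $H$ consist of the bought trees and the edges $x_jb_j$ corresponding to the added edges that this spanning tree uses. Then $\mathrm{val}(H)$ is at most the total selected loss plus the final $\mathrm{mst}(J)$. In particular, $\mathrm{val}(H)\le\mathrm{mst}(\Gamma)$. If $w(T)=0$, the lemma now follows from Lemma 4(b) and (c).

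(comparison) Assume $w(T)>0$, and put $L=\lambda+\delta w(T)>0$. Apply the theorem of Borchers and Du to $T$ with terminals $A\cap U$. Order the resulting trees so that each contains a terminal that is $r$ or belongs to an earlier tree. Orient each tree away from that terminal. By Lemma 3, the edges with head in $U$ cost at least $t(A\cap U)$. So the other edges cost at most $L$.

Cut the trees at all their nodes in $U$. Each resulting subtree has a top node $a\in U$ and at most $q$ edges $x_jb_j$ with head in $U$. Its other edges connect $a$ to the $x_j$. We thus obtain a family $\mathcal K$ of pieces, whose sets of ends connect $A\cap U$, with

$$\sum_{K\in\mathcal K}c(K)\le(1+\delta)w(T),\qquad\sum_{K\in\mathcal K}\ell(K)\le L.$$

(analysis) Put $C^*=(1+\delta)w(T)+\mathrm{mst}(\Gamma/(A\cap U))$, and let $D=\mathrm{mst}(J)-C^*$ for the current $J$. Contracting several sets lowers the number of components of a graph by at most the sum of the separate decreases. By Kruskal's formula, the same holds for mst. Consequently $\sum_{K\in\mathcal K}\mathrm{gain}(K)\ge D$.

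So while $D>0$ the algorithm continues, and the selected piece satisfies $\mathrm{gain}(K)\ge\ell(K)D/L$.

Define $f(D)=L\ln(1+D/L)$ for $D\ge0$, and $f(D)=D$ for $D\le0$. This function is increasing and concave, with $f'(D)=L/(L+\max\{D,0\})$. Each step lowers $f(D)$ by at least

$$(\mathrm{gain}(K)+\ell(K))f'(D)\ge\ell(K).$$

At termination $D\le0$, so $f(D)=D$. Hence $\mathrm{val}(H)\le C^*+f(D_0)$, where $D_0$ is the initial value of $D$.

Lemma 4(c) gives $D_0\le(1-\delta)w(T)$, and $L\le(1+\delta)w(T)$. Using $\ln z\le\kappa+ze^{-\kappa-1}$, we obtain

$$f(D_0)\le L\ln\frac{2w(T)}{L}\le\kappa L+2e^{-\kappa-1}w(T).$$

Lemma 4(b) bounds $C^*$ and completes the proof. □

Now let $T_1,\dots,T_k$ be an optimal forest. Analyze candidate $i$ with $T=T_i$ and $A=A_i=V(T_i)$. The sets $A_i$ partition $V$, so

$$\sum_i t(A_i)=t(V),\qquad\sum_i t(V\setminus A_i)=(k-1)\,t(V).\tag{5}$$

The candidates in (4) cost at most $2\,\mathrm{opt}+(k-1)\rho\,t(V)$ in total. The best of them therefore has ratio at most $\theta+1/k$.

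Next, put $\kappa=(k-1)(\rho-2)-2$ and suppose $\kappa\ge0$, so that $\rho>2$. Choose $\delta\le e^{-\kappa}/(4(\kappa+1))$. Then $(\kappa+1)\delta+2e^{-\kappa-1}\le e^{-\kappa}$. By Lemma 4(a),

$$2\pi(U\setminus A)+2\pi(Y)\le\rho\,t(V\setminus A)+2\lambda.$$

Lemmas 5 and 6 thus give a candidate of cost at most

$$(1+e^{-\kappa})\,w(T)+\rho\,t(V\setminus A)+(\kappa+2)\lambda.$$

Lemma 4(a) also gives

$$\lambda=w(T)-t(A)+t(A\cap Y)\le w(T)-t(A)+2\lambda/\rho.$$

Hence $(\kappa+2)\lambda\le(k-1)\rho\,(w(T)-t(A))$. Summing over $i$ with (5), the $k$ candidates cost at most

$$(1+e^{-\kappa})\,\mathrm{opt}+(k-1)\rho\,t(V)+(k-1)\rho\,(\mathrm{opt}-t(V))=(k\theta+e^{-\kappa})\,\mathrm{opt}.$$

The best has ratio at most $\theta+e^{-\kappa}/k$. If $\kappa<0$, this bound already follows from $\theta+1/k$. Returning the cheapest of $M$ and all the candidates proves the following.

**Theorem 3**: For fixed $k\ge2$ and rational $\rho>1$, $k$-HMSF with cost ratio at most $\rho$ and arbitrary roots has a deterministic polynomial-time algorithm with approximation ratio

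$$\frac{1+(k-1)\rho}{k}+\frac1k\min\left\{1,\ \rho-1,\ e^{\,2-(k-1)(\rho-2)}\right\}.$$

The degree of the polynomial depends on $k$ and $\rho$ only for the third term of the minimum.

## IV. CONCLUSION

Without the triangle inequality, HMSF is hard to approximate as soon as the costs of an edge may differ by any fixed factor $\rho>1$. Unless P = NP, its threshold is exactly $(1+(k-1)\rho)/k$ for a common depot. For arbitrary roots, Theorem 3 shows that this lower bound can be raised by at most $e^{2-(k-1)(\rho-2)}/k$, and never by more than $1/k$.

We have not determined whether arbitrary roots make the threshold strictly larger. In particular, for $1<\rho\le2$ our upper bound for arbitrary roots is only the immediate ratio $\rho$. Closing this gap is a natural next step.
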